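# Weak Orthogonal Matching Pursuits on Expanders, and a Characterization of Their Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal Matching Pursuit, in its classical, weak, and pure forms, is shown to recover all $s$-sparse vectors stably and robustly in $O(s)$ iterations when the measurement matrix comes from a lossless expander. This covers sparse binary matrices with the optimal number of rows, and explicit ones with $s^{1+\alpha}\operatorname{polylog}N$ rows. The result rests on a criterion involving a single $\ell_1$-type constant, and the criterion has a converse. For every Schauder basis of a Hilbert space, it determines up to an absolute factor how many iterations are needed, from an arbitrary initial support, to match the best $s$-term approximation. It also shows that, for $1<p\le2$, these algorithms achieve the standard $\ell_p$ recovery estimate whenever any decoder does at a proportional sparsity level. This last statement fails for $p=1$.

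## 1 Introduction and Main Results

Compressive Sensing asks for the reconstruction of a nearly $s$-sparse vector $\mathbf x\in\mathbb C^N$ from $m\ll N$ inaccurate measurements $\mathbf y=A\mathbf x+\mathbf e$. We ask for which matrices an orthogonal greedy algorithm can do this in $O(s)$ iterations. Throughout, the columns $\mathbf a_1,\dots,\mathbf a_N$ of $A$ have unit $\ell_2$-norm. We work in the framework of Foucart [8], which allows any initial support.

> **Generic Orthogonal Matching Pursuit.** Start from an index set $S^0$. For $t=0,1,\dots$, let $\mathbf x^t$ minimize $\|\mathbf y-A\mathbf z\|_2$ among the vectors $\mathbf z$ supported on $S^t$, put $\mathbf r^t:=\mathbf y-A\mathbf x^t$, select an index $j^{t+1}$, and put $S^{t+1}:=S^t\cup\{j^{t+1}\}$.

A Weak Orthogonal Matching Pursuit (Weak OMP) with parameter $0<\rho\le1$ may select any index such that

$$|(A^*\mathbf r^t)_{j^{t+1}}|\ge\rho\,\|A^*\mathbf r^t\|_\infty .\tag{1}$$

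Classical OMP is the case $\rho=1$. Pure OMP, also known as orthogonal least squares or forward regression, selects an index that minimizes $\|\mathbf r^{t+1}\|_2$. We call a pursuit *$\rho$-greedy* if

$$\|\mathbf r^t\|_2^2-\|\mathbf r^{t+1}\|_2^2\ge\rho^2\|A^*\mathbf r^t\|_\infty^2\qquad\text{for all }t.\tag{2}$$

Moving along $\mathbf a_j$ alone lowers the squared residual norm by $|(A^*\mathbf r^t)_j|^2$. Hence Weak OMP is $\rho$-greedy and Pure OMP is $1$-greedy.

Write $\sigma_s(\mathbf x)_1$ for the $\ell_1$-distance from $\mathbf x$ to the $s$-sparse vectors. Stability and robustness are expressed by the estimates

$$\|\mathbf y-A\mathbf x^n\|_2\le C\,\|\mathbf y-A\mathbf u\|_2\qquad\text{for all $s$-sparse }\mathbf u,\tag{3}$$

$$\|\mathbf x-\mathbf x^n\|_p\le\frac{C}{s^{1-1/p}}\,\sigma_s(\mathbf x)_1+D\,s^{1/p-1/2}\|\mathbf e\|_2 .\tag{4}$$

Zhang [21] proved such estimates for OMP with $n=O(s)$ under the restricted isometry property, and Foucart [8] extended them to Weak and Pure OMP. Later work simplified the proof [6], reduced the number of iterations to $\lceil2.8s\rceil$ [20], and treated Banach spaces [7, 15, 18].

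The restricted isometry property excludes a central family of measurement matrices, namely adjacency matrices of lossless expanders. Indeed, a binary matrix needs of the order of $\min\{s^2,N\}$ rows to have this property [4]. Expander measurements are decoded by $\ell_1$-minimization [1], or by dedicated algorithms that replace correlations with medians or votes [2, 12, 13]. We know of no uniform guarantee for OMP on these matrices with the optimal number of rows. Nor do we know of an earlier condition that is both necessary and sufficient for (3).

Both questions are governed by one quantity. For $s\le k$, let $V_{s,k}\in[1,\infty]$ be the least constant such that

$$\|\mathbf z_S\|_1\le V_{s,k}\,\|A\mathbf z\|_2\qquad\text{for all $k$-sparse $\mathbf z$ and all $S$ with }\operatorname{card}(S)\le s.\tag{5}$$

This is a sparse analogue of the compatibility condition for the Lasso [19].

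**Theorem 1.** *Let $k\ge\operatorname{card}(S^0)+s+n$. If*

$$n\ge\frac{16}{\pi}\,\frac{V_{s,k}^2}{\rho^2},$$

*then every $\rho$-greedy pursuit satisfies (3) with $C=1$, for every $\mathbf y$.*

The closest earlier result is due to Temlyakov [18]. His $\ell_1$ incoherence condition asks for (5) with a constant $V\operatorname{card}(S)^b$ at every cardinality up to $s$. In Hilbert spaces it gives (3) after $O(V^2s^{2b}\ln(Vs))$ iterations. The logarithm is an obstruction for expanders: there $V_{s,s+n}^2$ can be a fixed fraction of $n$, so a requirement of the form $n\gtrsim V_{s,s+n}^2\ln s$ cannot be met for large $s$. Bounds based on the smallest sparse eigenvalue also fail, since this eigenvalue can be of order $1/n$. Section 3 gives an example.

Let $M\in\{0,1\}^{m\times N}$ have $d$ ones in each column, and let $R(U)$ be the set of rows met by the columns indexed by $U$. The expansion constant $\theta_k$ is the least $\theta$ such that

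$$\operatorname{card}(R(U))\ge(1-\theta)\,d\operatorname{card}(U)\qquad\text{whenever }\operatorname{card}(U)\le k.$$

**Theorem 2.** *Let $A=M/\sqrt d$ and $r:=\lceil10/\rho^2\rceil$. Apply a $\rho$-greedy pursuit to $\mathbf y=A\mathbf x+\mathbf e$ with $S^0=\emptyset$. If $\theta_{(1+r)s}\le\rho/10$, then (3) holds with $n=rs$ and $C=1$, and $\mathbf x^{rs}=\mathbf x$ whenever $\mathbf x$ is $s$-sparse and $\mathbf e=0$. If $\theta_{(2+2r)s}\le\rho/10$, then, for all $\mathbf x$ and $\mathbf e$,*

$$\|\mathbf x-\mathbf x^{2rs}\|_1\le\frac{20}{\rho}\,\sigma_s(\mathbf x)_1+\frac{13}{\rho}\sqrt s\,\|\mathbf e\|_2 .$$

For instance, OMP and Pure OMP recover every $s$-sparse vector in $10s$ iterations when $\theta_{11s}\le1/10$. For fixed $\rho$, two known constructions meet the hypotheses.

- Random matrices do so with $d=O(\ln(eN/s))$ and $m=O(s\ln(eN/s))$, see [9, Chapter 13]. This number of rows is optimal.
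- For every $\alpha>0$, the explicit matrices of Guruswami, Umans, and Vadhan [11] do so with $d=\operatorname{polylog}N$ and $m\le s^{1+\alpha}\operatorname{polylog}N$. By comparison, coherence arguments need about $s^2$ rows, and the explicit restricted isometries of [3] need $s^{2-\epsilon_0}$ rows for a very small $\epsilon_0$.

We next turn to the converse of Theorem 1, which is cleanest for bases. Let $(\mathbf a_j)_{j\ge1}$ be a normalized Schauder basis of an infinite-dimensional complex Hilbert space, with biorthogonal system $(\mathbf f_j)$, and write $A\mathbf z=\sum_jz_j\mathbf a_j$. Put

$$\varphi(s):=\sup\Big\{\Big\|\sum_{i\in S}\xi_i\mathbf f_i\Big\|_2:\ \operatorname{card}(S)\le s,\ |\xi_i|=1\Big\}.$$

Let $n_C(s,\rho)$ be the least $n$ for which (3) holds for every $\mathbf y$, every finite $S^0$, and every run of Weak OMP with parameter $\rho$.

**Theorem 3.** *For every such basis and all $s\ge1$, $0<\rho\le1$, and $C\ge1$,*

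$$\frac1{C^2}\,\frac{\varphi(s)^2}{\rho^2}\ \le\ n_C(s,\rho)\ \le\ \Big\lceil\frac{16}{\pi}\,\frac{\varphi(s)^2}{\rho^2}\Big\rceil .$$

*In particular, $O(s)$ iterations suffice if and only if $\varphi(s)=O(\sqrt s)$.*

This is a counterpart, for orthogonal pursuits, of the characterization by Konyagin and Temlyakov [14] of the bases for which thresholding is near-best. Quantities such as $\varphi$ have appeared before in upper bounds carrying a logarithm [7, 10]. Theorems 1 and 3 also show that (3) improves itself. If it holds from all initial supports for one $\rho$ and one $C$, then it holds with $C=1$ for every Weak OMP and for Pure OMP, after proportionally many iterations.

For matrices, the converse needs a nondegeneracy assumption, because repeating a column makes $V_{s,k}$ infinite without changing the residuals. We also append $n$ orthonormal columns in new rows. This leaves coherence and restricted isometry constants unchanged.

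**Theorem 4.** *Let $n\ge1$ and $\omega:=C^2\rho^2n$, and assume that $V_{s,2k}^2\le\omega(1+1/\omega)^k$. Suppose that, for the matrix $\operatorname{diag}(A,I_n)$, estimate (3) holds for every $\mathbf y$, every $S^0$ of size at most $2k$, and every run of Weak OMP with parameter $\rho$. Then*

$$n\ge\frac1{C^2}\,\frac{V_{s,k}^2}{\rho^2}.$$

The assumption only rules out a value of $V_{s,2k}^2/\omega$ that is exponential in $k/\omega$. Theorems 3 and 4 use the freedom to choose $S^0$, and we do not claim a converse for (3) with $S^0=\emptyset$ alone. For (4) with $p>1$, there is a characterization that needs neither this freedom nor additional columns.

**Theorem 5.** *Let $1<p\le2$, and consider the condition*

$$\|\mathbf z\|_p\le\tau\,k^{1/p-1/2}\|A\mathbf z\|_2\qquad\text{for all $k$-sparse }\mathbf z.\tag{6}$$

*(a) If any decoder satisfies (4) at sparsity level $k$, then (6) holds with $\tau=2D$. This remains true if the decoder is given a bound $\eta\ge\|\mathbf e\|_2$, and $\eta$ replaces $\|\mathbf e\|_2$ in (4).*

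*(b) If (6) holds with $k=4rs$, where $r:=\lceil(4\tau/\rho)^{p/(p-1)}\rceil$, then every $\rho$-greedy pursuit with $S^0=\emptyset$ satisfies (4) with $n=2rs$ and with constants depending only on $p,\tau,\rho$.*

*(c) No such result holds for $p=1$. For every $N\ge4$, there is a matrix with $N$ columns for which $\ell_1$-minimization satisfies (4) with $p=1$, in the sense of (a), for all $s$ and with absolute constants. Yet, for some $2$-sparse vector, OMP and Pure OMP select all $N-2$ wrong indices first.*

Theorem 1 is proved in Section 2, Theorem 2 in Section 3, Theorems 3 and 4 in Section 4, and Theorem 5 in Section 5.

## 2 Sparse Recovery under an $\ell_1$ Condition

Earlier proofs apply the hypothesis on $A$ to one iterate at a time. We apply it once, to the whole trajectory. For this purpose, let $W_{s,k}$ be the least constant such that

$$\sum_{i\in S}\Big(\sum_t|z_i^t|^2\Big)^{1/2}\le W_{s,k}\Big(\sum_t\|A\mathbf z^t\|_2^2\Big)^{1/2}\tag{7}$$

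whenever $\operatorname{card}(S)\le s$ and the finitely many vectors $\mathbf z^t$ are supported on a common set of size at most $k$. The Gaussian averaging behind the little Grothendieck inequality (see [17]) compares this constant with $V_{s,k}$.

**Lemma 6.** *One has $V_{s,k}\le W_{s,k}\le(2/\sqrt\pi)\,V_{s,k}$.*

*Proof.* The first inequality is the case of a single vector. For the second, apply (5) to $\mathbf z=\sum_tg_t\mathbf z^t$, where the $g_t$ are independent standard complex Gaussian variables. Then take expectations, using

$$\mathbb E|z_i|=\frac{\sqrt\pi}{2}\Big(\sum_t|z_i^t|^2\Big)^{1/2},\qquad\mathbb E\|A\mathbf z\|_2\le\Big(\sum_t\|A\mathbf z^t\|_2^2\Big)^{1/2}.\qquad\square$$

**Proposition 7.** *If $k\ge\operatorname{card}(S^0)+s+n$ and $n\ge4W_{s,k}^2/\rho^2$, then every $\rho$-greedy pursuit satisfies (3) with $C=1$.*

*Proof.* Suppose that $\|\mathbf r^n\|_2>\|\mathbf y-A\mathbf u\|_2$ for some $\mathbf u$ whose support $S$ has size at most $s$. Define

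$$\mathbf z^t:=\mathbf u-\mathbf x^t,\qquad B_t:=\|A\mathbf z^t\|_2^2,\qquad L_t:=\|\mathbf u_{S\setminus S^t}\|_1,$$

$$F_t:=\|\mathbf r^t\|_2^2-\|\mathbf y-A\mathbf u\|_2^2,\qquad\Delta_t:=F_t-F_{t+1}.$$

Then $F_0\ge\dots\ge F_n>0$.

We begin as in [8, Lemma 4]. Expanding the squared norm of $\mathbf y-A\mathbf u=\mathbf r^t-A\mathbf z^t$ gives $B_t+F_t=2\operatorname{Re}\langle A^*\mathbf r^t,\mathbf z^t\rangle$. The vector $A^*\mathbf r^t$ vanishes on $S^t$, and $\mathbf z^t$ agrees with $\mathbf u$ outside $S^t$. Therefore (2) yields

$$B_t+F_t\le2L_t\|A^*\mathbf r^t\|_\infty\le\frac2\rho\,L_t\sqrt{\Delta_t},\qquad0\le t<n.\tag{8}$$

In particular $L_t>0$, so we may introduce the weights

$$w_{-1}:=0,\qquad w_t:=w_{t-1}+\frac1{L_t},\qquad\lambda_t:=w_t^2-w_{t-1}^2\le\frac{2w_t}{L_t}.$$

We estimate both sides of (7) for the vectors $\sqrt{\lambda_t}\,\mathbf z^t$, $0\le t<n$, all of which are supported on $S\cup S^n$.

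For the right side, (8) gives

$$\lambda_t(B_t+F_t)\le\frac4\rho\,w_t\sqrt{\Delta_t}\le\frac4{\rho^2}+w_t^2\Delta_t .$$

Summation by parts gives

$$\sum_{t<n}\lambda_tF_t=\sum_{t<n}w_t^2\Delta_t+w_{n-1}^2F_n>\sum_{t<n}w_t^2\Delta_t .$$

Combining the two displays, we obtain

$$\sum_{t<n}\lambda_tB_t<\frac{4n}{\rho^2}.\tag{9}$$

For the left side, fix $i\in S$. The times $t<n$ with $i\notin S^t$ form an initial segment $\{0,\dots,t_i\}$, where $t_i=-1$ if there are none. At these times $z_i^t=u_i$. Since $\lambda_0+\dots+\lambda_{t_i}=w_{t_i}^2$,

$$\sum_{i\in S}\Big(\sum_{t<n}\lambda_t|z_i^t|^2\Big)^{1/2}\ge\sum_{i\in S}|u_i|\,w_{t_i}=\sum_{t<n}\frac1{L_t}\sum_{i\in S\setminus S^t}|u_i|=n.\tag{10}$$

By (7), (9), and (10), we have $n<2W_{s,k}\sqrt n/\rho$. This contradicts the hypothesis on $n$. $\square$

*Proof of Theorem 1.* Lemma 6 gives $4W_{s,k}^2\le(16/\pi)V_{s,k}^2$, so Proposition 7 applies. $\square$

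The usual passage from (3) to (4) relies on an upper restricted isometry bound. Maurey's empirical method [16] makes that bound unnecessary.

**Lemma 8.** *Let $1\le p\le2$, and assume that $\|\mathbf z\|_p\le\beta\|A\mathbf z\|_2$ for all $(2s+n)$-sparse $\mathbf z$. Let $\mathbf y=A\mathbf x+\mathbf e$, and let $\mathbf x^n$ be an $n$-sparse vector satisfying (3) at sparsity level $2s$ with $C=1$. Then*

$$\|\mathbf x-\mathbf x^n\|_p\le\frac{2\sigma_s(\mathbf x)_1}{s^{1-1/p}}+2\beta\Big(\sqrt{2/s}\;\sigma_s(\mathbf x)_1+\|\mathbf e\|_2\Big).$$

*Proof.* Let $S$ index $s$ largest entries of $\mathbf x$ in modulus. Put $\mathbf v:=\mathbf x-\mathbf x_S$ and $\sigma:=\|\mathbf v\|_1=\sigma_s(\mathbf x)_1$. If $\sigma=0$, take $\mathbf v':=0$. Otherwise, consider the random vector that equals $\sigma v_i/|v_i|$ times the $i$th coordinate vector with probability $|v_i|/\sigma$, and let $\mathbf v'$ be the average of $s$ independent copies.

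Since $\mathbb E\mathbf v'=\mathbf v$ and the columns are normalized,

$$\mathbb E\big(\|A(\mathbf v-\mathbf v')\|_2^2+\|\mathbf v-\mathbf v'\|_2^2\big)\le2\sigma^2/s.$$

Fix a realization obeying this bound, and let $\mathbf u:=\mathbf x_S+\mathbf v'$, which is $2s$-sparse. We also have $\|\mathbf v-\mathbf v'\|_1\le2\sigma$, so Hölder's inequality gives $\|\mathbf x-\mathbf u\|_p\le2\sigma/s^{1-1/p}$. Finally,

$$\|\mathbf u-\mathbf x^n\|_p\le\beta\|A(\mathbf u-\mathbf x^n)\|_2\le2\beta\|\mathbf y-A\mathbf u\|_2\le2\beta\big(\sqrt{2/s}\,\sigma+\|\mathbf e\|_2\big).\qquad\square$$

## 3 Weak OMP on Lossless Expanders

To prove Theorem 2, we bound $W_{s,k}$ by counting collisions, as in [1]. The count uses only the triangle inequality, so it applies directly to families of vectors.

**Lemma 9.** *If $A=M/\sqrt d$ and $\theta:=\theta_k<1/2$, then*

$$\|\mathbf z\|_1\le\frac{\sqrt k}{1-2\theta}\|A\mathbf z\|_2\quad\text{for all $k$-sparse }\mathbf z,\qquad W_{s,k}\le\frac1{1-\theta}\Big(\sqrt s+\frac{\theta\sqrt k}{1-2\theta}\Big).$$

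*Proof.* Let the vectors $\mathbf z^t$ be supported on a common set of size $k'\le k$. Put

$$\zeta_i:=\Big(\sum_t|z_i^t|^2\Big)^{1/2},\qquad Y_\ell:=\Big(\sum_t|(A\mathbf z^t)_\ell|^2\Big)^{1/2}.$$

Relabel the columns so that the common support is $\{1,\dots,k'\}$ and $\zeta_1\ge\dots\ge\zeta_{k'}$. Let $c_i$ be the number of rows that column $i$ shares with earlier columns. For $q\le k'$, expansion gives $c_1+\dots+c_q\le\theta dq$. Summation by parts then gives

$$\sum_{i\le q}c_i\zeta_i\le\theta d\sum_{i\le q}\zeta_i .\tag{11}$$

For a row $\ell\in R_q:=R(\{1,\dots,q\})$, let $i(\ell)$ be the first column that meets it. By the triangle inequality,

$$\sqrt d\,Y_\ell\ge\zeta_{i(\ell)}-\sum_{i>i(\ell)}M_{\ell,i}\,\zeta_i .$$

Sum over $\ell\in R_q$. Each column $i\le q$ is first in exactly $d-c_i$ rows, and each column $i\le k'$ is subtracted at most $c_i$ times. Using (11) for $q$ and for $k'$, we get

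$$\sqrt d\sum_{\ell\in R_q}Y_\ell\ge(1-\theta)\,d\sum_{i\le q}\zeta_i-\theta d\,\|\zeta\|_1 .$$

Since $\operatorname{card}(R_q)\le dq$, the left side is at most $d\sqrt q\,\|Y\|_2$. Hence

$$(1-\theta)\sum_{i\le q}\zeta_i\le\sqrt q\,\|Y\|_2+\theta\|\zeta\|_1 .\tag{12}$$

The choice $q=k'$ gives $\|\zeta\|_1\le\sqrt k\,\|Y\|_2/(1-2\theta)$, which contains the first claim. Substituting this into (12) with $q=\min\{s,k'\}$ gives the second. $\square$

*Proof of Theorem 2.* Let $n=rs$, $k=(1+r)s$, and $X:=\rho^2r\ge10$. From $\theta_k\le\rho/10$, we have $1/(1-\theta_k)\le10/9$ and $\theta_k/(1-2\theta_k)\le\rho/8$. Lemma 9 gives

$$\frac{2W_{s,k}}{\rho\sqrt n}\le\frac{20}9\Big(\frac1{\sqrt X}+\frac18\sqrt{1+\frac1X}\Big)\le\frac{20}9\Big(\frac1{\sqrt{10}}+\frac{\sqrt{1.1}}8\Big)<1.$$

Proposition 7 now yields (3) with $C=1$. If $\mathbf x$ is $s$-sparse and $\mathbf e=0$, then $A(\mathbf x-\mathbf x^n)=0$, and the first claim of Lemma 9 forces $\mathbf x^n=\mathbf x$.

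For the last assertion, apply what was just proved at sparsity level $2s$. Since $1+r\le12/\rho^2$, Lemma 9 allows us to use Lemma 8 with $p=1$ and $\beta=\frac54\sqrt{24s}/\rho$. The resulting constants are at most $20/\rho$ and $13/\rho$. $\square$

**Remark.** The same proof gives $O(s)$ iterations whenever $2\theta<\rho(1-\theta)(1-2\theta)$, where $\theta$ bounds the expansion constant at a large enough multiple of $s$. For OMP and Pure OMP, this reads $\theta<(5-\sqrt{17})/4\approx0.219$.

**Remark.** An expansion constant of order $\rho$ is needed. Take $d\ge2$ and one column $\mathbf a_0$. For each of its $d$ rows, add $l$ columns that meet this row and $d-1$ private rows. Then $N=1+dl$ and $\theta_N\le1/d$.

For $\mathbf y=\mathbf a_0$, an unselected added column attached to row $\ell$ has correlation $r^t_\ell/\sqrt d$ with the residual. The correlation of $\mathbf a_0$ is the sum of these $d$ numbers. Thus Weak OMP with $\rho=1/d$ may avoid $\mathbf a_0$ for $l$ iterations, however large $l$ is.

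In the same example, the vector $\mathbf z$ equal to $1$ at index $0$ and to $-1/l$ elsewhere has $\|A\mathbf z\|_2^2=(d-1)/l\le d^2/(N-1)$. So $V_{1,N}^2\ge(N-1)/d^2$, and the smallest eigenvalue of $A^*A$ is at most $d^2/(N-1)$. This justifies the comments after Theorem 1.

## 4 Necessity of the $\ell_1$ Condition

Theorems 3 and 4 rely on one observation: a residual with small correlations can be hidden behind $n$ decoy columns.

**Lemma 10.** *Consider either a normalized Schauder basis or the columns of $\operatorname{diag}(A,I_n)$. Let $S$ and $\Lambda$ be disjoint finite index sets, taken within the first block in the second case, with $\operatorname{card}(S)\le s$. Suppose that $\mathbf h\in\operatorname{span}\{\mathbf a_i:i\in S\cup\Lambda\}$ satisfies*

$$(A^*\mathbf h)_\Lambda=0\qquad\text{and}\qquad\|\mathbf h\|_2>C\rho\sqrt n\,\|A^*\mathbf h\|_\infty .$$

*Then (3) fails for some $\mathbf y$ and some run of Weak OMP with parameter $\rho$ and $S^0=\Lambda$.*

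*Proof.* Put $g:=\|A^*\mathbf h\|_\infty$, and choose $\gamma>\rho g$ with $\|\mathbf h\|_2>C\gamma\sqrt n$. Choose $\mathbf u$ supported on $S$ such that $\mathbf h-A\mathbf u$ lies in the span of the columns indexed by $\Lambda$. For decoy indices $j_1,\dots,j_n$ specified below, let

$$\mathbf y:=A\mathbf u+\mathbf e,\qquad\mathbf e:=\gamma(\mathbf a_{j_1}+\dots+\mathbf a_{j_n}).$$

For $\operatorname{diag}(A,I_n)$, take the $n$ added columns as decoys. As long as only decoys are selected, each remaining decoy has correlation $\gamma$, and each original column has correlation at most $g$ in modulus. Selecting the $n$ decoys therefore complies with (1). It leaves $\mathbf r^n=\mathbf h$, while $\|\mathbf e\|_2=\gamma\sqrt n$, so (3) fails.

For a basis, we use two standard facts. First, $\sup_j\|\mathbf f_j\|_2=\varphi(1)$ is finite. Since $\operatorname{dist}(\mathbf a_i,\mathbb C\mathbf a_j)\ge1/\|\mathbf f_i\|_2$ for $i\ne j$, it follows that

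$$\mu:=\sup_{i\ne j}|\langle\mathbf a_i,\mathbf a_j\rangle|<1.$$

Second, the $\mathbf f_j$ span a dense subspace, so $\mathbf a_j\to0$ weakly. For $0<\delta<1$, the sets

$$\mathcal N(j):=\{i:|\langle\mathbf a_i,\mathbf a_j\rangle|>\delta\},\qquad\mathcal N_0:=S\cup\Lambda\cup\{i:|\langle\mathbf h,\mathbf a_i\rangle|>\delta\}$$

are therefore finite. By symmetry, a given finite set meets $\mathcal N(j)$ for only finitely many $j$. We can thus choose the decoys so that $\mathcal N_0,\mathcal N(j_1),\dots,\mathcal N(j_n)$ are pairwise disjoint.

Below, implied constants depend on $S,\Lambda,\mathbf h,\gamma,n$, but not on $\delta$ or on the decoys. Suppose that exactly the decoys $j_q$ with $q\in P$ have been selected. The vector

$$\mathbf h+\gamma\sum_{q\notin P}\mathbf a_{j_q}$$

differs from $\mathbf y$ by a combination of the columns in the current support. Its inner products with these columns are $O(\delta)$, and their Gram matrix has a uniformly bounded inverse for small $\delta$. This vector is therefore within $O(\delta)$ of the residual. The moduli of the correlations with the residual are consequently

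- $\gamma+O(\delta)$ for each remaining decoy;
- at most $\mu\gamma+O(\delta)$ for any other index in one of the sets $\mathcal N(j_q)$;
- at most $g+O(\delta)$ for all other indices.

For small $\delta$, the remaining decoy with the largest correlation satisfies (1). After $n$ such steps, $\|\mathbf r^n\|_2=\|\mathbf h\|_2+O(\delta)$ and $\|\mathbf e\|_2=\gamma\sqrt n+O(\delta)$. Again (3) fails. $\square$

*Proof of Theorem 3.* For a finitely supported $\mathbf z$ and suitable unimodular $\xi_i$,

$$\|\mathbf z_S\|_1=\Big\langle A\mathbf z,\sum_{i\in S}\xi_i\mathbf f_i\Big\rangle\le\varphi(s)\|A\mathbf z\|_2 .$$

Hence $V_{s,k}\le\varphi(s)$ for every $k$. The proof of Theorem 1 does not use finite dimensionality, so it gives the upper bound.

Now let $n<\varphi(s)^2/(C^2\rho^2)$. Choose $\mathbf f=\sum_{i\in S}\xi_i\mathbf f_i$ as in the definition of $\varphi(s)$, with $\|\mathbf f\|_2>C\rho\sqrt n$. The sequence $A^*\mathbf f$ is unimodular on $S$ and zero elsewhere.

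Put $\Lambda_J:=\{1,\dots,J\}\setminus S$, and let $\mathbf h_J$ be the orthogonal projection of $\mathbf f$ onto $\operatorname{span}\{\mathbf a_i:i\in S\cup\Lambda_J\}$. Then

$$(A^*\mathbf h_J)_{\Lambda_J}=0,\qquad\|A^*\mathbf h_J\|_\infty\le1+\|\mathbf f-\mathbf h_J\|_2,\qquad\mathbf h_J\to\mathbf f.$$

For large $J$, Lemma 10 shows that $n$ iterations do not suffice. $\square$

*Proof of Theorem 4.* Since $V_{s,2k}$ is finite, any $2k$ columns of $A$ are linearly independent. Suppose that $V_{s,k}^2>\omega$. Choose $S\subseteq U_0$ with $\operatorname{card}(S)\le s$ and $\operatorname{card}(U_0)\le k$, together with a nonzero $\mathbf z$ supported on $U_0$ that gives equality in (5). For $i\in S$, write $z_i=\xi_i|z_i|$ with $|\xi_i|=1$.

For $U\supseteq U_0$ of size at most $2k$, let $\mathbf h_U$ be the unique vector in $\operatorname{span}\{\mathbf a_i:i\in U\}$ such that $A^*\mathbf h_U$ equals $\xi$ on $S$ and zero on $U\setminus S$. The identity $\|\mathbf z_S\|_1=\langle A\mathbf z,\mathbf h_U\rangle$ bounds its norm from below. Writing $\mathbf h_U=A\mathbf v$ with $\mathbf v$ supported on $U$, we also have

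$$\|\mathbf h_U\|_2^2=\langle\mathbf v,A^*\mathbf h_U\rangle\le\|\mathbf v_S\|_1\le V_{s,2k}\|\mathbf h_U\|_2 .$$

Thus

$$V_{s,k}\le\|\mathbf h_U\|_2\le V_{s,2k}.\tag{13}$$

Let $\operatorname{card}(U)<2k$. By the hypothesis and Lemma 10 with $\Lambda=U\setminus S$, some index $j$ satisfies

$$|\langle\mathbf h_U,\mathbf a_j\rangle|^2\ge\|\mathbf h_U\|_2^2/\omega>1.$$

Necessarily $j\notin U$. Put $U':=U\cup\{j\}$. The difference $\mathbf h_{U'}-\mathbf h_U$ is orthogonal to the columns indexed by $U$, and hence to $\mathbf h_U$. Its inner product with $\mathbf a_j$ is $-\langle\mathbf h_U,\mathbf a_j\rangle$. Therefore

$$\|\mathbf h_{U'}\|_2^2\ge(1+1/\omega)\,\|\mathbf h_U\|_2^2 .$$

Repeating this step $k$ times from $U_0$ and using (13) gives $V_{s,2k}^2>\omega(1+1/\omega)^k$, a contradiction. $\square$

## 5 Weak OMP versus Arbitrary Decoders

It remains to prove Theorem 5. Part (a) is the usual indistinguishability argument, in the spirit of [5].

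*Proof of Theorem 5.* (a) Let $\mathbf z$ be $k$-sparse and $\eta:=\|A\mathbf z\|_2$. The measurement $\mathbf y=0$ is consistent, at noise level $\eta$, with both $0$ and $\mathbf z$. The output of the decoder is thus within $Dk^{1/p-1/2}\eta$ of both vectors in $\ell_p$, which gives (6).

(b) Hölder's inequality and (6) give

$$V_{2s,k}\le(2s)^{1-1/p}\,\tau\,k^{1/p-1/2}=\frac{\tau\sqrt k}{(2r)^{1-1/p}}\le\frac{\rho\sqrt k}4 .$$

Hence $16V_{2s,k}^2/(\pi\rho^2)\le k/\pi\le n$. Also $2s+n\le k$. Apply Theorem 1 at sparsity level $2s$, and then Lemma 8 with $\beta=\tau(4rs)^{1/p-1/2}$.

(c) Let $\mathbf b_*,\mathbf b_0,\dots,\mathbf b_{N-2}$ be an orthonormal basis of $\mathbb C^N$. Fix $0<\epsilon\le1/20$, and put $\nu:=(1+\epsilon^2+(1-\epsilon)^2)^{1/2}\in(1,\sqrt2)$. Define

$$\mathbf a_1:=\frac{\mathbf b_0+\mathbf b_1}{\sqrt2},\qquad\mathbf a_i:=\frac{\epsilon\mathbf b_0+\mathbf b_i-(1-\epsilon)\mathbf b_{i-1}}{\nu}\quad(2\le i\le N-2),$$

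$$\mathbf a_{N-1}:=\frac{\mathbf b_0+2\mathbf b_*}{\sqrt5},\qquad\mathbf a_N:=\mathbf b_* .$$

Take $\mathbf y:=\mathbf b_0=\sqrt5\,\mathbf a_{N-1}-2\mathbf a_N$. Suppose that $S^t=\{1,\dots,t\}$ with $0\le t<N-2$. The selected columns span the hyperplane of $\operatorname{span}\{\mathbf b_0,\dots,\mathbf b_t\}$ orthogonal to $\mathbf b_0-\mathbf b_1-\dots-\mathbf b_t$, so

$$\mathbf r^t=\frac{\mathbf b_0-\mathbf b_1-\dots-\mathbf b_t}{t+1}.$$

The entry of $(t+1)A^*\mathbf r^t$ at index $t+1$ is at least $1/\sqrt2$. The entries are $\epsilon/\nu$ at the indices $t+1<i\le N-2$, they are $1/\sqrt5$ at $N-1$, and they vanish elsewhere. Hence OMP selects $t+1$.

Pure OMP compares these numbers after dividing each by the distance from its column to the selected span [8, Theorem 1]. That distance is at most $1$ for index $t+1$, at least $1/\nu$ for $t+1<i\le N-2$, and at least $2/\sqrt5$ for index $N-1$. So Pure OMP selects $t+1$ too. By induction, both algorithms select $1,\dots,N-2$ first.

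We now verify a robust null space property. Given $\mathbf z$, put $\eta:=\|A\mathbf z\|_2$ and

$$\zeta_1:=z_1/\sqrt2,\qquad\zeta_i:=z_i/\nu\quad(2\le i\le N-2),\qquad\zeta_{N-1}:=0.$$

For $1\le i\le N-2$, the $\mathbf b_i$-coordinate of $A\mathbf z$ is $\zeta_i-(1-\epsilon)\zeta_{i+1}$. Hence $\|\zeta\|_2\le\eta/\epsilon$. The $\mathbf b_0$- and $\mathbf b_*$-coordinates then give

$$\frac{|z_{N-1}|}{\sqrt5}\le\frac{2\eta}\epsilon+\epsilon\|\mathbf z\|_1,\qquad|z_N|\le\eta+\frac{2|z_{N-1}|}{\sqrt5}.$$

It follows that, for every index set $T$,

$$\|\mathbf z_T\|_1\le5\epsilon\,\|\mathbf z\|_1+\frac{11}\epsilon\sqrt{\operatorname{card}(T)}\,\|A\mathbf z\|_2 .$$

With $\epsilon=1/20$ and $\operatorname{card}(T)\le s$, this implies

$$\|\mathbf z_T\|_1\le\tfrac13\|\mathbf z_{\overline T}\|_1+294\sqrt s\,\|A\mathbf z\|_2 .$$

By [9, Theorem 4.19], this property ensures that, whenever $\|\mathbf e\|_2\le\eta'$, any minimizer of $\|\mathbf z\|_1$ subject to $\|A\mathbf z-\mathbf y\|_2\le\eta'$ is within $C\sigma_s(\mathbf x)_1+D\sqrt s\,\eta'$ of $\mathbf x$ in $\ell_1$. Here $C$ and $D$ are absolute constants. $\square$
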